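# Convergence of Balancing Domain Decomposition by Face Constraints for Linear Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variant of BDDC that constrains only face averages can fail for elasticity on square and cubic substructures. We show that the cause is the special position of the constraints. The setting is compressible elasticity in $d=2,3$ dimensions, with $N$ shape-regular substructures and bounded ratios between adjacent moduli. Let $D=d(d+1)/2$. Suppose the domain is simply connected, every face carries a constraint, and every cut of the decomposition is crossed by at least $2D+1$ constraints or by a face with $D$ constraints. Then an arbitrarily small change of the constraints gives the bound $C(1+\log^2(H/h))$, where $C$ depends on the size of the change but not on $N$. The statement is false with $2D-1$ in place of $2D+1$. The bound also holds with $d$ slightly changed averages per face on arrays of squares or cubes at least three wide. Unchanged averages suffice for planar convex substructures when every face ends at an interior triple point. They also suffice on regular, combinatorially stable Voronoi decompositions in 3D, after a small displacement of the sites and apart from certain faces near the boundary. If touching substructures share a face, then $(D+\delta)N$ face constraints suffice for arbitrary jumps in the moduli.

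**Keywords.** Iterative substructuring, BDDC, linear elasticity, face constraints, Korn's inequality, rigidity of frameworks

**AMS Subject Classification.** 65N55, 65F10, 65N30, 52C25

## 1 Introduction

This paper gives a convergence theory for Balancing Domain Decomposition by Constraints (BDDC) in elasticity when no corner or edge constraints are used. We first bound the condition number by a constant of a framework of rigid bodies, one body per substructure. We then show that a count of the constraints makes this framework rigid uniformly in its size, provided that special positions are avoided.

BDDC is due to Dohrmann [5]. It was first analyzed by Mandel and Dohrmann [10], who also introduced the variant with face averages only. This variant has a small coarse problem and needs no selection of corners. They proved the bound $C(1+\log^2(H/h))$ for it in the scalar case, but advised against using it for elasticity. Their computed condition numbers for plane stress grew rapidly with the number of substructures, and in 3D the coarse matrix could be singular.

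Later work has avoided the difficulty by using other constraints. In the theory of Klawonn and Widlund [9], adjacent substructures are joined by paths of fully primal faces, each of which controls all six rigid body motions by itself. Šístek et al. [15] select corners for the same purpose. The obstacle is also familiar in discretization. Korn's inequality can fail when only face averages are continuous (Falk [7]), and the usual remedy is to control more of the jump (Brenner [4]; Botti, Di Pietro, and Guglielmana [1]).

In the present theory, a face need not control all rigid body motions. Let $D$ be their number. We assume shape-regular substructures and a compressible material. In the first two results, we also assume bounded ratios between adjacent moduli.

1. Suppose that the domain is simply connected, that every face carries a constraint, and that every cut is crossed by at least $2D+1$ constraints or by a face with $D$ constraints. Then scalable constraints exist arbitrarily close to any given ones, and they can be computed in $O(N)$ operations (Theorem 14). The number $2D+1$ cannot be lowered to $2D-1$ (Theorem 19). On arrays of squares or cubes at least three wide, the method of [10] can be repaired without adding a constraint. On truncated octahedra, one scalar constraint on each face away from the boundary is enough for 3D elasticity (Corollary 15).

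2. Unchanged face averages are scalable for planar convex substructures if every face ends at an interior triple point. They are also scalable on a regular, combinatorially stable Voronoi decomposition in 3D after an arbitrarily small displacement of its sites. Certain faces near the boundary, if present, receive additional constraints (Theorem 16).

3. If touching substructures share a face, then for arbitrary moduli there are at most $(D+\delta)N$ face constraints with $\kappa\le C\delta^{-2}(1+\log^2(H/h))$ (Theorem 18). At least $D$ per floating substructure are necessary.

Counting constraints goes back to Maxwell [13]. Tay [16] proved that bodies joined by generic bars are rigid exactly when the count holds for every partition, and we use the proof by spanning trees of Whiteley [19]. Their result gives nonsingularity but no estimate. The main new steps here are a localization of the count (Lemma 8) and a rigidity result for the centroids of Voronoi faces (Lemma 12). Perturbing the data one item at a time is an idea from sliver removal [6]. The third result is an application of a sparsification theorem from [2].

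Section 2 collects known results. The method is formulated in Section 3, and Section 4 reduces its analysis to the rigidity of small clusters. Section 5 verifies this rigidity for specific constraints. The finite element estimates are in Section 6. Section 7 gives lower bounds and compares them with the computations in [10].

## 2 Abstract preconditioner and known results

### 2.1 Definition of the preconditioner

As in [10], let $K=\sum_{i=1}^N R_i^TK_iR_i$ be positive definite, with positive semidefinite $K_i$, and let the weight matrices satisfy $\sum_i R_i^TW_iR_i=I$. Let $P=QK$ be the $K$-orthogonal projection onto the vectors that vanish on the interface. We assume $P\ne0,I$. For a collection $w=(w_1,\dots,w_N)$ of substructure vectors, put

$$|w|^2=\sum_i |w_i|_{K_i}^2,\qquad Ew=(I-P)\sum_i R_i^TW_iw_i .$$

The constraints define a space $\widetilde W$ of such collections, which contains every $Ru=(R_1u,\dots,R_Nu)$. The method is *nonsingular* if $|\cdot|$ is a norm on $\widetilde W$. The preconditioner is then

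$$M\rho=Q\rho+Ew,\qquad w\in\widetilde W:\quad \sum_i z_i^TK_iw_i=\rho^TEz\quad\forall z\in\widetilde W. \tag{1}$$

An orthogonal splitting of $\widetilde W$ turns (1) into the coarse and substructure corrections of [10]; see [12].

### 2.2 Condition number of the preconditioner

**Theorem 1** (cf. [11, 12]) *If the method is nonsingular, the condition number of $MK$ is*

$$\kappa=\sup_{0\ne w\in\widetilde W}\frac{\|Ew\|_K^2}{|w|^2}.$$

Indeed, $MK=P+EE^*$, where the adjoint refers to the two energy inner products. This operator is the identity on the range of $P$. On the range of $I-P$ we have $ERu=u$ and $|Ru|=\|u\|_K$, so $EE^*\ge I$ there.

### 2.3 Spanning trees and sparsification

**Theorem 2** (Tutte [18], Nash-Williams [14]) *A finite multigraph has $D$ edge-disjoint spanning trees if and only if, for every partition of its vertices into $n$ nonempty groups, at least $D(n-1)$ edges join different groups.*

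The next statement is the dual set sparsification lemma of [2], with the coordinate vectors as the second set.

**Theorem 3** (Boutsidis, Drineas, and Magdon-Ismail [2]) *Let $v_1,\dots,v_\nu\in\mathbb R^k$ satisfy $\sum_a v_av_a^T=I$, and let $p$ be an integer with $k<p\le\nu$. There are weights $0\le s_a\le(1+\sqrt{\nu/p})^2$, at most $p$ of them nonzero, such that*

$$\sum_a s_av_av_a^T\ge(1-\sqrt{k/p})^2I.$$

## 3 Formulation of the method

### 3.1 Components of the method and assumptions

- $\Omega\subset\mathbb R^d$, $d=2$ or $3$, is a connected Lipschitz polytope. It has a conforming, shape-regular, quasi-uniform coarse mesh of simplices or parallelepipeds of size $H$. We take $H$ as the unit of length.

- The substructures $\Omega_1,\dots,\Omega_N$ partition $\Omega$. They are connected and uniformly Lipschitz, and each consists of at most $\gamma$ coarse elements. We identify $w_i$ with a finite element displacement on $\Omega_i$.

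- Displacements vanish on a nonempty closed union $\Gamma_0$ of coarse facets of $\partial\Omega$. A substructure is *clamped* if its boundary contains one of these facets.

- If $\Omega_i$ and $\Omega_j$, $i<j$, have coarse facets in common, their closed union is a *face* $F$, also when $d=2$. We write $[w]_F=w_i-w_j$. Substructures and faces are the vertices and edges of a connected graph.

- $\mu_i>0$ is the modulus of $\Omega_i$, and $\mu_F=\min(\mu_i,\mu_j)$. The moduli are *slowly varying* if $\mu_i\le\gamma\mu_j$ whenever $\Omega_i$ and $\Omega_j$ share a face.

- $\mathcal R$ is the space of rigid body motions $x\mapsto a+Ax$, $A^T=-A$. Its dimension is $D=d(d+1)/2$.

- $G_Fu\in\mathbb R^D$ lists the inner products $|F|^{-1}\int_Fu\cdot r$, where $r$ runs through a basis of $\mathcal R$ that is orthonormal in this inner product and begins with the $d$ coordinate translations.

- $B_F$ is a $q_F\times D$ matrix with entries in $[-2,2]$, where $0\le q_F\le D$. We say that $F$ *carries* $q_F$ constraints, and that $F$ is *full* if $q_F=D$.

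The constrained space is

$$\widetilde W=\{w:\ B_FG_F[w]_F=0\ \text{ for all faces }F\}.$$

The choice $B_F=[\,I_d\ \ 0\,]$ gives the *plain averages* of [10, Theorem 9].

Constants $C,c>0$ depend only on $\gamma$ and the regularity of the meshes and substructures. A subscript indicates further dependence. We use two elementary facts throughout. At most $C(1+t)^d$ substructures lie within distance $t$ of a face. Also, since a rigid body motion is determined by its values on a facet, $|G_Fr|$ is equivalent on $\mathcal R$ to the $L^2$ and $H^1$ norms over any substructure at a bounded distance from $F$.

### 3.2 The associated framework

Call $r=(r_1,\dots,r_N)\in\mathcal R^N$ *admissible* if $r_i=0$ on the clamped substructures. Put

$$J(r)=\sum_F\mu_F|G_F[r]_F|^2,\qquad J_B(r)=\sum_F\mu_F|B_FG_F[r]_F|^2 .$$

The *framework constant* $\beta\in[0,\infty]$ is the least number such that

$$J(r)\le\beta J_B(r)\quad\text{for all admissible } r. \tag{2}$$

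It does not depend on the fine mesh.

## 4 Algebraic condition number bounds

**Theorem 4** *Suppose that for every $w$ there is an admissible $r$ such that*

$$\mu_i\|w_i-r_i\|_{H^1(\Omega_i)}^2\le C|w_i|_{K_i}^2\quad\forall i, \tag{3}$$

$$\|Ew\|_K^2\le\omega\left(|w|^2+J(r)\right). \tag{4}$$

*If $\beta<\infty$, then the method is nonsingular and $\kappa\le C\omega(1+\beta)$.*

**Proof.** For $w\in\widetilde W$, we have $B_FG_F[r]_F=B_FG_F[r-w]_F$. The trace theorem and (3) give $J_B(r)\le C|w|^2$, so

$$J(r)\le C\beta|w|^2. \tag{5}$$

If $|w|=0$, then all $r_i$ are equal. They vanish because some substructure is clamped, and (3) gives $w=0$. The bound follows from (4), (5), and Theorem 1. ∎

We estimate $\beta$ locally. An *$m$-cluster* of a face $F$ is a connected set $S$ of at most $m$ substructures that contains the two at $F$ and satisfies $\mu_k\ge\mu_F/m$ for all $k\in S$. For slowly varying moduli, the last condition always holds after $m$ is replaced by $m\gamma^m$.

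Let $\|\cdot\|_S$ be the $L^2$ norm over the union of the members of $S$. We call $S$ *$\sigma$-rigid* if

$$\sigma^2\max_{i,j\in S}\|r_i-r_j\|_S^2\le\sum_{F'\text{ in }S}|B_{F'}G_{F'}[r]_{F'}|^2\qquad\forall r\in\mathcal R^S,$$

where the sum runs over the faces between members of $S$.

**Lemma 5** *If every face has a $\sigma$-rigid $m$-cluster, then $\beta\le C_m\sigma^{-2}$.*

**Proof.** For a face $F$ with cluster $S$,

$$\mu_F|G_F[r]_F|^2\le Cm\sigma^{-2}\sum_{F'\text{ in }S}\mu_{F'}|B_{F'}G_{F'}[r]_{F'}|^2 .$$

Sum over $F$. Each $F'$ occurs at most $C_m$ times, since it lies within distance $Cm$ of $F$. ∎

The rigidity of a cluster will be measured by a determinant. The next lemma keeps all these determinants away from zero at once, however many clusters there are.

**Lemma 6** *Let $f_1,f_2,\dots$ be polynomials in $\xi\in\mathbb R^\nu$. Suppose that each has degree at most $m$, involves at most $m$ variables, and has a term of highest total degree with coefficient at least $1/m$ in modulus. Suppose also that each variable occurs in at most $m$ of them. Then for every $\xi^0$ and $0<\epsilon\le1$ one can compute, in $C_m\nu$ operations, a point $\xi$ such that*

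$$\|\xi-\xi^0\|_\infty\le\epsilon,\qquad |f_s(\xi)|\ge c_m\epsilon^m\quad\forall s .$$

**Proof.** Write $\|f\|$ for the largest modulus of a coefficient. Substitute $\xi=\xi^0+\epsilon\eta$. A translation leaves the terms of highest degree unchanged, so $\|f_s\|\ge\epsilon^m/m$ as a polynomial in $\eta$.

Let $T$ consist of $m^2+1$ equally spaced points of $[0,1]$. By Lagrange interpolation, there is a $\theta\in(0,1]$, depending only on $m$, such that a univariate polynomial $g$ of degree at most $m$ satisfies $|g(t)|<\theta\|g\|$ for at most $m$ points $t\in T$.

Now fix the variables one at a time. When $\eta_a$ is to be fixed, regard each polynomial that contains it as a polynomial in the other variables, with coefficients that are polynomials in $\eta_a$. Among these coefficients, pick one, $g_s$, with $\|g_s\|=\|f_s\|$. The at most $m$ polynomials $g_s$ exclude at most $m^2$ points of $T$. Setting $\eta_a$ to a remaining point leaves each norm $\|f_s\|$ at least $\theta$ times its former value. Each polynomial is affected at most $m$ times, so finally $|f_s|\ge\theta^m\epsilon^m/m$. ∎

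## 5 Verification of rigidity for specific constraints

### 5.1 Constraints that satisfy Maxwell's count

A set $S$ of substructures *satisfies Maxwell's count* if, for every partition of $S$ into $n$ nonempty groups, the faces between different groups carry at least $D(n-1)$ constraints. Regard each face as $q_F$ parallel edges, one for each row of $B_F$. By Theorem 2, the count holds exactly when this multigraph on $S$ has $D$ edge-disjoint spanning trees.

**Lemma 7** *Suppose that every face has an $m$-cluster that satisfies Maxwell's count. Let $B_F^0$ be any $q_F\times D$ matrices with entries in $[-1,1]$, and let $0<\epsilon\le1$. Then one can compute, in $C_mN$ operations, matrices $B_F$ that differ from $B_F^0$ by at most $\epsilon$ in each entry and give $\beta\le C_m\epsilon^{-C_m}$.*

**Proof.** For each face, a search of bounded size finds such a cluster $S$ and edge-disjoint spanning trees $T_1,\dots,T_D$ of it. Choose a basis of $\mathcal R$ that is orthonormal for $\|\cdot\|_S$, and normalize $r_i=0$ for one member of $S$. Let $A_S$ map the coordinates of the other $r_i$ to the values of the constraints that belong to the trees. This matrix is square, of order $D(|S|-1)$. Its determinant $f_S$ is a homogeneous polynomial of that degree in the entries of the matrices $B_F$.

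Evaluate $f_S$ at the following point. For a constraint in $T_k$, choose its row $b$ so that $bG_Fr$ is the $k$-th coordinate of $r$. These rows are bounded by $C_m$. After a permutation, $A_S$ is block diagonal, and its blocks are the reduced incidence matrices of the trees. Hence $|f_S|=1$ at this point, so some coefficient of $f_S$ is at least $c_m$ in modulus.

Each face lies in at most $C_m$ of the chosen clusters. Lemma 6 therefore yields matrices $B_F$ with $|f_S|\ge c_m\epsilon^{C_m}$ for all of them. The entries of $A_S$ are bounded, so its least singular value is at least $c_m\epsilon^{C_m}$. Lemma 5 completes the proof. ∎

### 5.2 From cuts to clusters

For a nonempty proper subset $X$ of the substructures, the *cut* $\partial X$ is the set of faces between $X$ and its complement. Consider the condition

$$\text{every cut contains a full face or carries at least }2D+1\text{ constraints.} \tag{6}$$

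By Theorem 2, $2D$ constraints on every cut would give $D$ spanning trees of the whole decomposition. One more constraint gives them on clusters of bounded size.

**Lemma 8** *Suppose that $q_F\ge1$ for all $F$ and that (6) holds. Suppose also that $\Omega$ is simply connected or that all faces meeting $\partial\Omega$ are full. Then the two substructures at any face belong to a set of at most $C$ substructures that satisfies Maxwell's count.*

**Proof.** *Step 1: condition (6) holds locally.* Let $\lambda$ be the largest diameter of a face, and put $\ell=2D\lambda$. We claim that for every $X$ and every $F\in\partial X$, the faces of $\partial X$ within distance $\ell$ of $F$ include a full face or carry at least $2D+1$ constraints.

Let $\Sigma$ consist of the faces that can be reached from $F$ by a chain in $\partial X$ whose consecutive members intersect. If $\Sigma$ has at least $2D+1$ faces, then $2D+1$ of them lie within distance $\ell$, and the claim follows from $q_F\ge1$.

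Otherwise, all faces of $\Sigma$ lie within distance $\ell$, and we may assume that none is full. It is enough to show that $\Sigma$ is itself a cut. Its union is compact and disjoint from the other faces of $\partial X$. Near each of its points in $\Omega$, it therefore coincides with the interface between $X$ and its complement. Consequently, the parity of the number of crossings of $\Sigma$ by a closed path in general position is invariant under homotopy in $\Omega$.

If $\Omega$ is simply connected, this parity is always even. In the other case $\Sigma$ does not meet $\partial\Omega$, and the same argument applies in $\mathbb R^d$. Let $Y$ consist of the substructures reached from a fixed one with an even number of crossings. Then $\Sigma=\partial Y$, and (6) proves the claim.

*Step 2: a sparse partition.* Fix a face $F_0$ and a radius $L$, to be chosen below. Partition the substructures within distance $L$ of $F_0$ into as few groups as possible, subject to each group satisfying Maxwell's count. Such partitions exist because singletons satisfy the count. We claim that

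$$\text{any }n\ge2\text{ groups have fewer than }D(n-1)\text{ constraints between them.} \tag{7}$$

Otherwise, take a counterexample with the least $n$, and contract each of its groups to a vertex. Split these $n$ vertices into $k\ge2$ classes. By minimality, at most $D(n-k)$ constraints lie within the classes, so at least $D(k-1)$ lie between them. By Theorem 2, the contracted multigraph has $D$ edge-disjoint spanning trees. Together with the trees inside the groups, they give $D$ edge-disjoint spanning trees of the union. The $n$ groups could then be merged, a contradiction.

In particular, (7) with $n=2$ shows that no full face joins two groups.

*Step 3: growth.* For $0\le t\le L$, consider the faces that join different groups and lie within distance $t$ of $F_0$. Let $e(t)$ be the number of constraints on them, and let $n(t)$ be the number of groups adjacent to them. By (7), $e(t)\le Dn(t)$.

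Put $\ell'=\ell+\lambda$ and let $t+\ell'\le L$. Apply Step 1 with $X$ equal to each of the $n(t)$ groups. Since a face is adjacent to only two groups,

$$(2D+1)\,n(t)\le 2e(t+\ell')\le 2D\,n(t+\ell').$$

If $F_0$ joined two groups, then $n(0)\ge2$, and the choice $L=k\ell'$ would give

$$\left(1+\frac1{2D}\right)^k\le n(L)\le C(1+k\ell')^d .$$

This is false for some $k\le C$. With that $L$, both substructures at $F_0$ belong to one group, which has at most $C$ members. ∎

Arrays of boxes violate (6) at their corners when $q_F=d$. For them, the clusters can be given directly.

**Lemma 9** *If $q_F=d$ for all $F$, then a $3\times3$ array of squares and a $3\times3\times3$ array of cubes satisfy Maxwell's count.*

**Proof.** Denote the center of the $3\times3$ array by $o$. Denote the other squares, in cyclic order, by $m_1,c_1,\dots,m_4,c_4$, where the $c_k$ are the corners. The faces are $s_k=om_k$, $a_k=m_kc_k$, and $b_k=c_km_{k+1}$, with indices modulo 4. Deleting any one of the disjoint sets

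$$\{a_1,a_2,a_3,a_4\},\qquad\{b_1,s_2,s_3,s_4\},\qquad\{s_1,b_2,b_3,b_4\}$$

leaves a spanning tree. These three trees use each face twice, as required for $d=2$.

For $d=3$, use the same labels in each layer, and color the faces as follows.

- In all layers, $a_k$ is red and $b_k$ is blue.
- The $s_k$ are red in the bottom layer and blue in the top layer. In the middle layer, $s_1$ is red and the others are blue.
- Between the bottom and middle layers, the faces at the $m_k$ are red and the others are blue. Between the middle and top layers, these colors are reversed.

Red faces connect the bottom layer. From there they reach the middle $m_k$, then the rest of the middle layer, then the top $o$ and $c_k$, and finally the top $m_k$. In the same way, starting from the top, the blue faces connect all cubes. Three copies of a spanning tree of each color give six trees. ∎

### 5.3 Plain averages

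The average of $r\in\mathcal R$ over a face is its value at the centroid. With plain averages, the framework thus consists of rigid bodies pinned together at the centroids $p_{ij}$ of the faces.

**Lemma 10** *Let $d=2$. If exactly three substructures, all convex, meet at a point of $\Omega$, then they form a $c$-rigid set for plain averages.*

**Proof.** The three faces are segments that start at the point and have length at least $c$. The angles between them lie in $[c,\pi]$ and sum to $2\pi$, so the smallest lies in $[c,2\pi/3]$. The triangle $p_{12}p_{23}p_{31}$ contains the point, and hence has area at least $c$.

If the constraints hold, then $r_1-r_2$, $r_2-r_3$, and $r_3-r_1$ are rotations about these centroids, by some angles $\theta_{ij}$. Their sum is zero, so $\sum\theta_{ij}=0$ and $\sum\theta_{ij}p_{ij}=0$. Since the centroids are not collinear, all $\theta_{ij}$ vanish. The estimate is uniform because, up to translation, triangles of diameter at most $C$ and area at least $c$ form a compact set. ∎

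In 3D, four bodies with six pins have $18$ relative degrees of freedom and $18$ constraints. We begin with one special position of the pins.

**Lemma 11** *Let $y_0,\dots,y_d$ be affinely independent and let $r_0,\dots,r_d\in\mathcal R$. If $r_i-r_j$ vanishes at $(y_i+y_j)/2$ for all $i\ne j$, then all $r_i$ are equal.*

**Proof.** To $r\in\mathcal R$ assign the matrix $s(a,b)=r(y_a)\cdot(y_b-y_a)$. This matrix is skew-symmetric, and it vanishes only for $r=0$. By dimension, every skew-symmetric matrix of order $d+1$ arises in this way.

Let $s_i$ correspond to $r_i$. For $r\in\mathcal R$, the function $x\mapsto r(x)\cdot(y_k-x)$ is affine, so the hypothesis gives

$$s_i(i,k)+s_i(j,k)=s_j(i,k)+s_j(j,k). \tag{8}$$

Taking $k=j$ shows that the matrix with entries $s_i(i,j)$ is skew-symmetric. After subtracting the corresponding motion from every $r_i$, we may assume that $s_i(i,k)=0$ for all $i,k$. Then (8) reads $s_i(j,k)=s_j(i,k)$. An array that is symmetric in its first two indices and skew-symmetric in its last two is zero. ∎

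Now let $d=3$, let $\Omega$ be convex, and let $\Omega_i$ consist of the points of $\Omega$ that are closer to the site $y_i$ than to any other site. Call this Voronoi decomposition *regular* if it satisfies the assumptions of Section 3.1 and the following conditions.

- Each $\Omega_i$ lies within distance $\gamma$ of $y_i$.
- The sites nearest to any point of $\overline\Omega$ are affinely independent.
- The centroid of each face is at distance at least $1/\gamma$ from the planes of the other faces of its two substructures.

A *cross point* is a point of $\Omega$ where four substructures meet. It is *inner* if none of its six faces meets $\partial\Omega$. A face is *ordinary* if it contains the first member of a sequence of at most $\gamma$ cross points that ends at an inner one, with consecutive members sharing three substructures. Every face at distance more than $C$ from $\partial\Omega$ is ordinary, because its vertices are inner cross points.

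For $0<\epsilon\le1$, call the decomposition *$\epsilon$-stable* if changing each coordinate of each site by at most $\epsilon$ preserves regularity, with the same constants, and preserves the faces, cross points, and inner cross points, identified by their sites.

**Lemma 12** *In an $\epsilon$-stable Voronoi decomposition, the coordinates of the sites can be changed by at most $\epsilon$ so that every ordinary face lies in a connected set of at most $C$ substructures that is $c\epsilon^C$-rigid for plain averages.*

**Proof.** *Step 1: a rational function.* Let $v$ be an inner cross point, with substructures $0,1,2,3$. Write $\{i,j,k,l\}=\{0,1,2,3\}$. The face between $i$ and $j$ is a convex polygon. Each of its sides belongs to one further substructure, and in cyclic order these are $k,l,\alpha_1,\dots,\alpha_n$, where $n\ge1$ and $\alpha_a\notin\{0,1,2,3\}$.

The vertices of the polygon are the circumcenters of $y_i$, $y_j$, and two consecutive sites of this list. Thus they are $v$, followed by

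$$v_0\ \text{ for }(l,\alpha_1),\qquad v_a\ \text{ for }(\alpha_a,\alpha_{a+1}),\ \ 0<a<n,\qquad v_n\ \text{ for }(\alpha_n,k).$$

The centroid is

$$p_{ij}=\frac{\sum_{a=1}^n\tau_a\,(v+v_{a-1}+v_a)}{3\sum_{a=1}^n\tau_a},\qquad \tau_a=\det(v_{a-1}-v,\ v_a-v,\ y_j-y_i). \tag{9}$$

Place the origin at the unperturbed cross point, and put $r_0=0$. Let $\Delta$ be the determinant of the $18\times18$ matrix that maps $(r_1,r_2,r_3)$ to the six vectors $(r_i-r_j)(p_{ij})$. By (9), $\Delta=f/g$, where $f$ and $g$ are polynomials in the sites and $g\ne0$ wherever the circumcenters and (9) are defined. These polynomials depend only on the six cyclic lists. Up to relabeling, there are at most $C$ possibilities for the lists.

*Step 2: $f$ is not the zero polynomial.* We may evaluate the formulas at any sites for which they are defined, whether or not these sites produce the given lists. Let $y_0,\dots,y_3$ be the vertices of a regular tetrahedron on the unit sphere. Then $v=0$ and $y_i\cdot y_j=-1/3$.

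Put all other sites at $y_\alpha=t\eta_\alpha$. Choose the vectors $\eta_\alpha$ so that $y_i$, $y_j$, and $\eta_\alpha-\eta_{\alpha'}$ are linearly independent whenever $i\ne j$ and $\alpha\ne\alpha'$. As $t\to0$,

$$v_0\to-\tfrac32y_k,\qquad v_n\to-\tfrac32y_l .$$

For $0<a<n$, the vertex $v_a$ tends to the unique solution of

$$x\cdot y_i=x\cdot y_j=\tfrac12,\qquad x\cdot(\eta_{\alpha_a}-\eta_{\alpha_{a+1}})=0 .$$

All these limits lie on the line $x\cdot y_i=x\cdot y_j=1/2$. Signed areas and first moments of triangles with a common apex and bases on one line are additive. Hence $p_{ij}$ tends to the centroid of the nondegenerate triangle with vertices $0$, $-\frac32y_k$, $-\frac32y_l$, which is

$$-\tfrac12(y_k+y_l)=\tfrac12(y_i+y_j).$$

By Lemma 11, $\Delta$ has a nonzero limit. Thus $f\not\equiv0$.

*Step 3: choice of the sites.* Each inner cross point contributes a translate of one of finitely many nonzero polynomials. Each site occurs in at most $C$ of them. Lemma 6 gives new sites with $|f|\ge c\epsilon^C$ at all inner cross points. The sites involved lie within distance $C$ of the local origin, so $|g|\le C$ and $|\Delta|\ge c\eps^C$. The matrix has bounded entries, so the four substructures at each inner cross point form a $c\epsilon^C$-rigid set.

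*Step 4: propagation.* Suppose that substructures $0,1,2$ meet a substructure $k$ at a cross point. By regularity and the convexity of $\Omega_k$, each of $p_{k0},p_{k1},p_{k2}$ is at distance at least $1/\gamma$ from the segment that joins the other two. Their triangle therefore has area at least $c$, and its vertex values control a rigid body motion. Consequently,

$$\|r_k-r_0\|_{L^2(\Omega_k)}\le C\sum_{a=0}^2\left(|(r_k-r_a)(p_{ka})|+\|r_a-r_0\|_{L^2(\Omega_a)}\right).$$

So $k$ can be added to a rigid set of bounded size that contains $0,1,2$, at the cost of a constant factor in $\sigma$. At most $\gamma$ such steps lead from an inner cross point to any ordinary face. ∎

## 6 Condition number bounds for finite elements

### 6.1 The elasticity problem and its discretization

Let $K_i$ be the stiffness matrix of the form $\int_{\Omega_i}\mathbb C\nabla^su:\nabla^sv$, where $\nabla^s$ is the symmetric gradient and

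$$\mu_i|\tau|^2\le\mathbb C\tau:\tau\le\gamma\mu_i|\tau|^2\quad\text{on }\Omega_i$$

for all symmetric $\tau$. In particular, the Poisson ratio is bounded away from $1/2$. We use continuous $P_1$ or $Q_1$ elements on a shape-regular, quasi-uniform refinement of the coarse mesh, of size $h$. The matrix $W_i$ is diagonal, with entry $\mu_i/\sum_k\mu_k$ at a node, where the sum runs over the substructures that contain the node.

We assume the following *path condition*. Any two substructures $i,j$ whose closures meet are joined by a path of at most $C$ faces, through substructures with $\mu_k\ge c\min(\mu_i,\mu_j)$. For slowly varying moduli this holds because $\Omega$ is Lipschitz. It holds for arbitrary moduli if touching substructures always share a face.

### 6.2 An estimate in terms of the framework constant

Let $\mathcal N$ be the set of nodes in the relative interior of one coarse vertex, edge, or facet on the interface. We use the standard face, edge, and vertex estimates of substructuring theory [3], [17, Section 4.6], in the following form. If $\mathcal N\subset\partial\Omega_i\cap\partial\Omega_j$, possibly with $i=j$, and $v$ is a finite element function on $\Omega_j$, then there is a finite element function $z$ on $\Omega_i$ that equals $v$ on $\mathcal N$, vanishes at all other nodes of $\partial\Omega_i$, and satisfies

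$$|z|_{H^1(\Omega_i)}^2\le C\left(1+\log^2\frac Hh\right)\|v\|_{H^1(\Omega_j)}^2 . \tag{10}$$

**Theorem 13** *In the setting of Section 6.1, if $\beta<\infty$, then the method is nonsingular and*

$$\kappa\le C(1+\beta)\left(1+\log^2(H/h)\right).$$

**Proof.** Korn's inequality on $\Omega_i$ gives (3), with $r_i=0$ if $\Omega_i$ is clamped. It remains to verify (4).

On a set $\mathcal N\subset\partial\Omega_i$ outside $\Gamma_0$, averaging changes $w_i$ by $\sum_j\delta_j(w_j-w_i)$. Here $\delta_j$ is the weight of $\Omega_j$ on $\mathcal N$, and $\mu_i\delta_j^2\le\min(\mu_i,\mu_j)$. Write

$$w_j-w_i=(w_j-r_j)-(w_i-r_i)+(r_j-r_i).$$

Extend each of the three terms by (10), and add the weighted extensions to $w_i$. The resulting function has the same interface values as $Ew$ and vanishes on $\Gamma_0$. Since $Ew$ has the least energy among such functions, (3) gives

$$\|Ew\|_K^2\le C\left(1+\log^2\frac Hh\right)\Big(|w|^2+\sum_{i,j}\min(\mu_i,\mu_j)\,\|r_i-r_j\|_{H^1(\Omega_i)}^2\Big),$$

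where the sum runs over touching pairs. By the path condition and the triangle inequality, this sum is at most $CJ(r)$. Now apply Theorem 4. ∎

### 6.3 Estimates for elasticity

All results in this subsection refer to the setting of Sections 3.1 and 6.1.

**Theorem 14** *Suppose that the moduli are slowly varying, that $q_F\ge1$ for all $F$, and that (6) holds. Suppose also that $\Omega$ is simply connected or that all faces meeting $\partial\Omega$ are full. Let $B_F^0$ be any $q_F\times D$ matrices with entries in $[-1,1]$, and let $0<\epsilon\le1$. Then one can compute, in $CN$ operations, matrices $B_F$ within $\epsilon$ of $B_F^0$ in each entry, for which the method is nonsingular and*

$$\kappa\le C\epsilon^{-C}\left(1+\log^2(H/h)\right). \tag{11}$$

*The same conclusion, with constants depending on $m$, holds whenever every face has an $m$-cluster that satisfies Maxwell's count. The hypotheses in the first two sentences are then not needed.*

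**Proof.** The second statement follows from Lemma 7 and Theorem 13. Lemma 8 reduces the first statement to the second. ∎

A short path of full faces satisfies Maxwell's count. The second statement thus extends the path criterion of [9], in the setting of face constraints, to clusters in which no face is full.

**Corollary 15** *For slowly varying moduli, the conclusion of Theorem 14 holds in each of the following cases.*

*(a) The substructures form a rectangular array of squares or cubes, at least three in each direction, and $q_F=d$ on every face.*

*(b) All faces are flat, and no $d+1$ of them form the boundary of a simplex. The faces meeting $\partial\Omega$ are full, and $q_F=d$ on the others.*

*(c) The domain $\Omega\subset\mathbb R^3$ is convex, and the substructures are its intersections with the cells of the tiling by truncated octahedra. The faces meeting $\partial\Omega$ are full, and $q_F=1$ on the others.*

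**Proof.** In case (a), every face lies in one of the arrays of Lemma 9.

In cases (b) and (c), consider a cut without a full face. It does not meet $\partial\Omega$, so by the parity argument in Lemma 8 it bounds a nonempty bounded open subset of $\mathbb R^d$.

In case (b), the only bounded region determined by at most $d+1$ hyperplanes is a simplex. The cut therefore has at least $d+2$ faces, and it carries at least $d(d+2)\ge2D+1$ constraints.

In case (c), the bounded set consists of complete cells. Each cell has $14$ neighbors, obtained by $14$ fixed translations. For each translation, a cell that is extreme in that direction contributes a face to the cut. These faces are distinct, and $14\ge2D+1=13$. ∎

In cases (a) and (b), $B_F^0$ may be the plain averages on every face that is not full. The repair then leaves the size and the sparsity pattern of the coarse matrix unchanged. In the next theorem, the averages are not perturbed.

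**Theorem 16** *Let the moduli be slowly varying.*

*(a) Let $d=2$ and let the substructures be convex. Use plain averages on every face that has an endpoint in $\Omega$ where exactly three substructures meet, and $B_F=I$ on the other faces, if there are any. Then the method is nonsingular and $\kappa\le C(1+\log^2(H/h))$.*

*(b) Let $d=3$, let $\Omega$ be convex, and let the decomposition be an $\epsilon$-stable Voronoi decomposition. Use plain averages on the ordinary faces, and $B_F=I$ on the other faces, if there are any. Then the coordinates of the sites can be changed by at most $\epsilon H$ so that the method is nonsingular and (11) holds, for every mesh as in Section 6.1 on the new decomposition.*

**Proof.** The two substructures at a face with $B_F=I$ form a $c$-rigid set. Lemmas 10 and 12 provide rigid clusters for all other faces. Apply Lemma 5 and Theorem 13. ∎

**Remark 17** Part (a) covers hexagonal and staggered brick decompositions. In part (b), no displacement is needed for a regular decomposition by truncated octahedra. There the centroid of a complete face is the midpoint between its two sites, so Lemma 11 applies directly at the inner cross points.

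The proof of (5) uses no property of finite elements. Hence, in the setting of Theorem 16 with $\mu_i=1$, every piecewise $H^1$ field that vanishes on $\Gamma_0$ and satisfies the constraints obeys

$$\sum_F H^{-1}\|[u]_F\|_{L^2(F)}^2\le C(1+\beta)\sum_i\|\nabla^su\|_{L^2(\Omega_i)}^2,$$

with $\beta$ bounded independently of $N$. So the jump terms in broken Korn inequalities such as those of [1, 4] are already controlled by the strain.

When the moduli jump, the number of constraints may have to vary from face to face. Their total can still be kept close to $DN$.

**Theorem 18** *Let the moduli be arbitrary, subject to the path condition, and let $0<\delta\le1$. There is a choice of at most $(D+\delta)N$ of the components of the maps $G_F$ as constraints, such that the method is nonsingular and*

$$\kappa\le C\delta^{-2}\left(1+\log^2(H/h)\right).$$

**Proof.** The form $J$ is positive definite on the space of admissible $r$, whose dimension is $k\le D(N-1)$. We may assume $k>0$. The form is a sum of $\nu\le CN$ squares, one for each component of each $G_F$. In a $J$-orthonormal basis, these squares define vectors $v_a$ as in Theorem 3.

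Put $p=\lfloor(D+\delta)N\rfloor$, so that $p-k\ge\delta N$. If $p\ge\nu$, take all components. Otherwise, take those with $s_a>0$. Then

$$\beta\le\frac{(\sqrt p+\sqrt\nu)^2}{(\sqrt p-\sqrt k)^2}\le\frac{16\nu^2}{(p-k)^2}\le C\delta^{-2}.$$

Apply Theorem 13. ∎

## 7 Lower bounds and comparison with computations

Call a substructure *floating* if its closure does not meet $\Gamma_0$, and let $N_0$ be the number of these. They have $DN_0$ independent motions of zero energy. A nonsingular method therefore requires

$$\sum_Fq_F\ge DN_0, \tag{12}$$

whatever functionals are used on the faces. So the coefficient $D$ in Theorem 18 cannot be lowered. The same count shows that (6) is sharp to within one constraint.

**Theorem 19** *For $d=2,3$, there are decompositions that satisfy the hypotheses in the first two sentences of Theorem 14, with $2D-1$ in place of $2D+1$ in (6), for which every choice of constraints gives a singular method.*

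**Proof.** Take an array of $n^d$ squares or cubes, with $n$ even and $\mu_i=1$. Make the faces that meet $\partial\Omega$ full. Group the substructures in pairs along the first axis, and assign the remaining $q_F$ as follows.

- For $d=2$, put $q_F=2$ inside a pair and $q_F=1$ elsewhere.
- For $d=3$, put $q_F=1$ inside a pair and $q_F=2$ elsewhere.

A cut without a full face surrounds a set of substructures away from $\partial\Omega$. A single substructure has $2D-1$ constraints on its faces. For $d=2$, a larger set has at least six boundary faces. For $d=3$, it has at least six that are parallel to the first axis, and these carry twelve constraints. So the modified condition holds.

However, $\sum_Fq_F\le(D-\frac12)n^d+Cn^{d-1}$ and $N_0\ge n^d-Cn^{d-1}$. This violates (12) for large $n$. ∎

Finally, we quantify the failure reported in [10]. The mode responsible is the rotating squares mechanism, known from auxetic materials [8].

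**Theorem 20** *Consider an array of $N=n^2$ squares, $n\ge3$, clamped on the left and right, with $\mu_i=1$ and a uniform mesh with $H/h\ge4$. For plain averages,*

$$cN\le\kappa\le CN\left(1+\log^2(H/h)\right).$$

**Proof.** Let $Z$ be the rotation by a right angle.

For the upper bound, let $r$ be admissible, with $\nabla r_i=\theta_iZ$. Number the four squares at an interior vertex cyclically. Then

$$\sum_{k=1}^4(r_k-r_{k+1})(p_{k,k+1})=Z\sum_{k=1}^4\theta_k\,(p_{k,k+1}-p_{k-1,k}).$$

The four centroids form a square. Hence $|\theta_1-\theta_3|$ and $|\theta_2-\theta_4|$ are bounded by $C$ times the sum of the four jumps at the centroids. Every square is joined to the clamped left column by a zigzag of fewer than $n$ diagonal steps within two adjacent rows. The Cauchy–Schwarz inequality along these zigzags gives $\sum_i\theta_i^2\le Cn^2J_B(r)$. Since $J(r)\le C(J_B(r)+\sum_i\theta_i^2)$, we obtain $\beta\le CN$, and Theorem 13 applies.

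For the lower bound, let $x_{ab}$ be the center of the square in column $a$ and row $b$, and put

$$r_{ab}(x)=(-1)^{a+b}\theta_aZ(x-x_{ab}),\qquad\theta_a=\sin\frac{\pi(a-1)}{n-1}.$$

This $r$ is admissible. Its jumps have average zero on the horizontal faces, and average $O(1/n)$ on the vertical ones. Remove each nonzero average by adding a multiple of a face bubble of bounded energy in one adjacent square. This gives $w=r+z\in\widetilde W$ with $|w|^2\le C$ and $\|Ez\|_K^2\le C$.

For $1<b<n$, the function $Er$ equals $\pm\frac12\theta_aZe_2$ on the middle half of the top side of square $(a,b)$. It equals the opposite vector on the middle half of the bottom side. These data are at $L^2$ distance at least $c\theta_a$ from the traces of $\mathcal R$. By Korn's inequality and the trace theorem, the energy of $Er$ in that square is at least $c\theta_a^2$. Thus $\|Er\|_K^2\ge cn^2$. Theorem 1, together with $\kappa\ge1$, gives $\kappa\ge cN$. ∎

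For plane stress with face constraints and $N=64,144,256,400$, Table 1 of [10] reports the condition number estimates $70,160,286,450$. Their ratios to $N$ lie between $1.09$ and $1.13$, in line with Theorem 20. By Corollary 15(a), a suitable small change of the averages removes this growth.

We have made no new computations. The constants in (11) are not explicit and may be large, so the theorems establish scalability but do not predict iteration counts. We also have not decided whether $2D$ can replace $2D+1$ in (6), or whether the displacement of the sites in Theorem 16(b) is ever necessary.

## References

[1] M. BOTTI, D. A. DI PIETRO, AND A. GUGLIELMANA, *A low-order nonconforming method for linear elasticity on general meshes*, Comput. Methods Appl. Mech. Engrg., 354 (2019), pp. 96–118.

[2] C. BOUTSIDIS, P. DRINEAS, AND M. MAGDON-ISMAIL, *Near-optimal column-based matrix reconstruction*, SIAM J. Comput., 43 (2014), pp. 687–717.

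[3] J. H. BRAMBLE, J. E. PASCIAK, AND A. H. SCHATZ, *The construction of preconditioners for elliptic problems by substructuring, I*, Math. Comp., 47 (1986), pp. 103–134.

[4] S. C. BRENNER, *Korn's inequalities for piecewise $H^1$ vector fields*, Math. Comp., 73 (2004), pp. 1067–1087.

[5] C. R. DOHRMANN, *A preconditioner for substructuring based on constrained energy minimization*, SIAM J. Sci. Comput., 25 (2003), pp. 246–258.

[6] H. EDELSBRUNNER ET AL., *Smoothing and cleaning up slivers*, in Proc. 32nd ACM Symposium on Theory of Computing, 2000, pp. 273–277.

[7] R. S. FALK, *Nonconforming finite element methods for the equations of linear elasticity*, Math. Comp., 57 (1991), pp. 529–550.

[8] J. N. GRIMA AND K. E. EVANS, *Auxetic behavior from rotating squares*, J. Mater. Sci. Lett., 19 (2000), pp. 1563–1565.

[9] A. KLAWONN AND O. B. WIDLUND, *Dual-primal FETI methods for linear elasticity*, Comm. Pure Appl. Math., 59 (2006), pp. 1523–1572.

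[10] J. MANDEL AND C. R. DOHRMANN, *Convergence of a balancing domain decomposition by constraints and energy minimization*, Numer. Linear Algebra Appl., 10 (2003), pp. 639–659. Theorem and table numbers refer to the preprint of November 29, 2002.

[11] J. MANDEL, C. R. DOHRMANN, AND R. TEZAUR, *An algebraic theory for primal and dual substructuring methods by constraints*, Appl. Numer. Math., 54 (2005), pp. 167–193.

[12] J. MANDEL, B. SOUSEDÍK, AND C. R. DOHRMANN, *Multispace and multilevel BDDC*, Computing, 83 (2008), pp. 55–85.

[13] J. C. MAXWELL, *On the calculation of the equilibrium and stiffness of frames*, Philos. Mag., 27 (1864), pp. 294–299.

[14] C. ST. J. A. NASH-WILLIAMS, *Edge-disjoint spanning trees of finite graphs*, J. London Math. Soc., 36 (1961), pp. 445–450.

[15] J. ŠÍSTEK, M. ČERTÍKOVÁ, P. BURDA, AND J. NOVOTNÝ, *Face-based selection of corners in 3D substructuring*, Math. Comput. Simulation, 82 (2012), pp. 1799–1811.

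[16] T.-S. TAY, *Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space*, J. Combin. Theory Ser. B, 36 (1984), pp. 95–112.

[17] A. TOSELLI AND O. WIDLUND, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

[18] W. T. TUTTE, *On the problem of decomposing a graph into $n$ connected factors*, J. London Math. Soc., 36 (1961), pp. 221–230.

[19] W. WHITELEY, *The union of matroids and the rigidity of frameworks*, SIAM J. Discrete Math., 1 (1988), pp. 237–255.
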